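# The Best Possible Kernel Density Estimator in Large Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biroli and Mézard computed the Kullback–Leibler loss of kernel density estimation from $n=e^{\alpha d}$ Gaussian points in dimension $d$, for a family of radial kernels. We determine how far this loss can be lowered. For every log-concave density, every kernel and all $d$ and $n$, the expected loss is at least $d\,\Phi_1(\alpha)$, with $\Phi_1$ explicit. The density proportional to $e^{-|x|}$ attains this bound up to $O(\log d)$. For Gaussian data with any covariance, the optimum over all kernels is the isotropic value of Biroli and Mézard. We also find the exact rates when the kernel is chosen after seeing the data, and when the data are reweighted. As $n\to\infty$, even a kernel chosen from the true density and the data needs $(cd)^{d/4}$ points to estimate any log-concave density in total variation. With weights, Gaussian data have a sharp transition to consistency at $n\approx1.511^d$.

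## 1 Introduction

A kernel estimator spreads the same profile around each data point. Its error in large dimensions could be due to a poor profile, to a difficult density, or to the construction itself. This paper isolates the last cause by optimizing over the first two.

Let $\mathcal D=\{y_1,\dots,y_n\}$ be independent points with density $\rho$ on $\mathbb R^d$, and let
$$\hat\rho_K(x)=\frac1n\sum_{i=1}^nK(x-y_i).$$
The kernel $K$ is a probability density, and we absorb the bandwidth into it.

In fixed dimension, the limits of this estimator are classical. Watson and Leadbetter [15] found the best kernel for a given density under quadratic loss. On the line, Devroye and Penrod [6] proved an asymptotic $L^1$ lower bound of order $n^{-2/5}$ for all densities, and Devroye [5] proved a finite-sample bound of order $n^{-1/2}$ for all densities and kernels. Multivariate asymptotic bounds are given in [11]. These results do not locate the optimum when $d$ grows with $\log n$.

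Biroli and Mézard [2] studied that regime, keeping $\alpha=(\log n)/d$ fixed. Using the Random Energy Model, they computed the Kullback–Leibler (KL) loss of Gaussian data at the optimal bandwidth. It is proportional to $d$, and it is the same for all the radial kernels they considered. A local version of their analysis appears in [14]. Estimation of the smoothed density $\rho*K$, for Gaussian $K$, is studied in [9]. These works prescribe the form of the kernel.

The coincidence found in [2] raises the question of whether any kernel does better, for these data or for others. We answer it by lower bounds valid for arbitrary kernels, with matching examples. The next section explains the answer. The setup, statements and proofs follow.

## 2 A high-level overview: three ways to improve the estimator

### 2.1 A simple example: isotropic Gaussian data

This subsection is heuristic. Scale an isotropic Gaussian so that a typical point $x$ has norm one. Describe a data point by its component $\xi$ along $x$ and its distance $\eta$ from that axis. A position $P=(\xi,\eta)$ has probability about $e^{-dI(P)}$, where
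$$I(P)=\tfrac12(\xi^2+\eta^2-1)-\log\eta .$$
The data therefore fill the planar region $\{I\le\alpha\}$. If this region is at distance $\ell$ from $x=(1,0)$, a kernel of radius $\ell$ gives $\hat\rho_K(x)/\rho(x)\approx n^{-1}\ell^{-d}$. The loss per dimension is $\alpha+\log\ell$, as found in [2].

This argument needs both $\rho$ and $K$ to be rotation invariant. Its conclusion survives without symmetry. The exponents of the sharp Young inequality can be parametrized by an acute triangle, and choosing the triangle with vertices $0,x,P$ gives exactly the bound $\alpha+\log\ell$.

### 2.2 Short overview of the results

The density enters only through a bound $v$ on its specific heat per dimension. Gaussians have $v=1/2$, and $v=1$ covers all log-concave densities. With the functions $\Phi_v$ and $\Psi_v$ of Section 3.3, we obtain the following limits.

| What may be chosen, knowing $\rho$ | Least KL loss per dimension over the class | Large sample size needed in total variation, Gaussian data |
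|---|---|---|
| The kernel, before seeing the data | $\Phi_v(\alpha)$ | $\Theta(d)^{d/4}$ |
| The kernel, after seeing the data | $\min\{\alpha,\Phi_v(\alpha)\}$ | $\Theta(d)^{d/4}$ |
| The kernel before, and weights after | $\Psi_v(\alpha)$ | $(1.511\ldots+o(1))^d$ |

At $\alpha=0.1$, the isotropic loss of [2] is about $0.138$ per dimension. No fixed kernel improves this for any Gaussian. Optimizing also over all log-concave densities lowers it only to about $0.118$.

Several ingredients are known. For $n=1$, the fixed-kernel bound $\frac d2\log2$ follows from the entropy power inequality, which Lieb [12] derived from the sharp Young inequality [1, 3]. The control of $L^p$ norms by specific heat comes from [7]. Bounding a maximum over random points by a sum of powers is standard in random coding [8], and our use of test functions is a form of the duality for mixture likelihoods [13]. The new steps are the test functions that make these tools exact, and an empirical test function that handles all kernels at once.

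## 3 General setup

Throughout, $d\ge1$, $n\ge2$ and $\alpha=(\log n)/d$. The losses are
$$D_{KL}(\rho\|q)=\int\rho\log\frac\rho q,\qquad \mathrm{TV}(\rho,q)=1-\int\min(\rho,q).$$
Constants $C$ depend only on $v$ and on a compact subinterval of $(0,\infty)$ containing $\alpha$. Constants $C_v$ depend only on $v$. Upper bounds containing $C\log d$ are asserted for $d\ge C$.

### 3.1 Class of kernels

A *fixed kernel* is any probability density. It may depend on $\rho,n,d$, and needs no symmetry or smoothness. A *data-dependent kernel* may also depend measurably on $\mathcal D$.

A *weighted estimator* is
$$\hat\rho_{K,w}(x)=\sum_iw_iK(x-y_i),$$
where $K$ is fixed and the probability vector $w$ may depend on $\rho$ and $\mathcal D$. Letting both $K$ and $w$ depend on the data would make the problem trivial: take $w_1=1$ and $K=\rho(\cdot+y_1)$.

### 3.2 Class of densities

**Definition.** A density belongs to $\mathcal P_v$, where $v>0$, if $F(p)=\log\int\rho^p$ is finite for all $p>0$ and
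$$p^2F''(p)\le vd\qquad\text{for all }p\ge1 .$$

The left side is the heat capacity of the energy $-\log\rho$ at inverse temperature $p$. For log-concave $\rho$, the function $p\mapsto d\log p+F(p)$ is concave [7, Theorem 2.9]. Hence all log-concave densities belong to $\mathcal P_1$. This is the varentropy bound first obtained by Nguyen and by Wang; see [7].

Each class is invariant under invertible affine maps and volume-preserving bijections. It contains the uniform density on any set of finite positive volume. The extremal density will be
$$\rho_v(x)\propto\exp(-vd\,|x|^{1/v}),$$
for which $p^2F''(p)=vd$ identically.

### 3.3 Definition: the two rates

For $P=(\xi,\eta)$ with $\eta>0$, consider the triangle with vertices $O=(0,0)$, $A=(1,0)$ and $P$. Call its angles at these vertices $\theta,\chi,\omega$, and put $r=|P|$ and $\ell=|P-A|$. The law of sines reads
$$\frac{\sin\theta}{\ell}=\frac{\sin\chi}{r}=\sin\omega .\tag{1}$$
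Set
$$\psi(r)=v(r^{1/v}-1)-\log r,\qquad I(P)=\psi(r)-\log\sin\theta=v(r^{1/v}-1)-\log\eta .$$
Both functions are nonnegative. The sublevel sets of $I$ are compact, and its only critical point is $(0,1)$, where it vanishes.

**Definition.**
$$\Phi_v(\alpha)=\alpha+\min_{I(P)\le\alpha}\log\ell,\qquad\Psi_v(\alpha)=\min_{I(P)\le\alpha}\,(-\log\sin\omega).$$

Since $\omega=\pi/2$ means $r=\cos\theta$, the rate $\Psi_v(\alpha)$ vanishes exactly when $\alpha$ is at least
$$\alpha_w(v)=\min_{0<r<1}\Big[\psi(r)-\tfrac12\log(1-r^2)\Big].\tag{2}$$

Finally, for $\theta\in(0,\pi/2)$, let $P_\theta=(r\cos\theta,r\sin\theta)$, where $r$ is the unique positive solution of
$$r\cos\theta+r^{1/v}\sin^2\theta=1 .\tag{3}$$

## 4 Results

### 4.1 Fixed kernels

The first lower bound has no error term.

**Theorem 1.** (a) For all $d,n$, every $\rho\in\mathcal P_v$ and every fixed kernel,
$$\mathbb E\,D_{KL}(\rho\|\hat\rho_K)\ge d\,\Phi_v(\alpha).$$
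(b) For $\rho=\rho_v$, an isotropic Gaussian kernel has expected loss at most $d\,\Phi_v(\alpha)+C\log d$.

**Proposition 2.** The graph of $\Phi_v$ is the curve
$$\alpha=I(P_\theta),\qquad\Phi_v(\alpha)=I(P_\theta)+\log|P_\theta-A|,\qquad0<\theta<\pi/2 .$$
The rate is positive. It tends to $\frac12\log2$ as $\alpha\to0$ and is equivalent to $e^{-4\alpha}/(8v)$ as $\alpha\to\infty$. For fixed $\alpha>0$, it tends to zero as $v\to\infty$.

The last assertion shows that some hypothesis on $\rho$ is necessary for a positive universal rate.

### 4.2 Kernels chosen after seeing the data

The choice $K=\rho(\cdot+y_1)$ gives $\hat\rho_K\ge\rho/n$, and hence a loss of at most $\log n=\alpha d$. It simply writes the answer into one term of the sum. Nothing else lowers the optimal rate.

**Theorem 3.** For every $\rho\in\mathcal P_v$ and every data-dependent kernel,
$$\mathbb E\,D_{KL}(\rho\|\hat\rho_K)\ge d\min\{\alpha,\Phi_v(\alpha)\}-C\sqrt d .$$
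For $\rho_v$, some data-dependent kernel has expected loss at most $d\min\{\alpha,\Phi_v(\alpha)\}+C\log d$.

The obstruction does not come from the sensitivity of KL to tails. It is also present in total variation, well beyond the exponential regime.

**Theorem 4.** For all $d,n$, every $\rho\in\mathcal P_v$ and every data-dependent kernel,
$$\mathbb E\,\mathrm{TV}(\rho,\hat\rho_K)\ge1-C_v\Big(\frac{n^{4/d}}d+\frac{\log n}n\Big).$$

In particular, if $n\to\infty$ with $n\le(\varepsilon d)^{d/4}$, the expected error is at least $1-C_1\varepsilon-o(1)$ for every log-concave density. Proposition 8 shows that this scale is sharp.

Theorem 3 also covers common modifications of the estimator.

**Corollary 5.** Suppose that a density estimate satisfies $q\le\Lambda\hat\rho_K$, for a number $\Lambda$ and some data-dependent kernel. Then the lower bound of Theorem 3 holds for $q$ after subtracting $\log\Lambda$. This applies to:

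1. variable bandwidths, $q(x)=\frac1n\sum_ih_i^{-d}K_0((x-y_i)/h_i)$, where $K_0$ is nonincreasing along rays and the $h_i\in[h_-,h_+]$ depend arbitrarily on the data, with $\Lambda=2e(1+d\log(h_+/h_-))$;
2. the normalized positive part of an estimator with a signed kernel $K_0$ of integral one, with $\Lambda=\|K_0\|_1$.

### 4.3 Weighted estimators

**Theorem 6.** (a) For all $d,n$, every $\rho\in\mathcal P_v$ and every weighted estimator,
$$\mathbb E\,D_{KL}(\rho\|\hat\rho_{K,w})\ge d\,\Psi_v(\alpha).$$
If $\alpha$ stays in a compact subinterval of $(0,\alpha_w(v))$, then also $\mathbb E\,\mathrm{TV}(\rho,\hat\rho_{K,w})\ge1-C/d$.

(b) For $\rho_v$, a weighted Gaussian kernel estimator has expected loss at most $d\,\Psi_v(\alpha)+C\log d$.

For $v=1$, the minimizer in (2) solves $r^3-2r^2-r+1=0$. Thus weighted estimation of any log-concave density needs at least $(e^{\alpha_w(1)}-o(1))^d$ points, where $e^{\alpha_w(1)}\approx1.388$.

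## 5 A detailed example: Gaussian data

Every nondegenerate Gaussian $\mathcal N(\mu,\Sigma)$ is an affine image of $\rho_{1/2}$. The three rates with $v=1/2$ are therefore exact for each individual Gaussian. Write $\varphi=(1+\sqrt5)/2$. The proofs for this section are in Section 7.

### 5.1 Optimal kernel

**Proposition 7.** Let $s\in(0,1)$ solve $\alpha=-\frac12[\log s+s(1-s)]$. Then
$$\Phi_{1/2}(\alpha)=\tfrac12\big[\log(1+s)-s(1-s)\big].$$
The kernel $\mathcal N(0,s(1+s)\Sigma)$ is optimal among all fixed kernels, up to $C\log d$ in the total loss. Data-dependent kernels have a strictly smaller rate exactly when $\alpha<\frac12(\log\varphi-\varphi^{-3})\approx0.123$.

With $s=1/(1+\hat l)$, this is the optimal value in [2, Section 5] at identity covariance. For a general covariance, the value in [2] can thus be lowered to the isotropic one by whitening, and no fixed kernel lowers it further.

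### 5.2 Sample size for consistency

By affine invariance, take $\rho=\mathcal N(0,\mathrm{Id})$. A standard bias and variance estimate matches Theorem 4.

**Proposition 8.** If $n\ge2^d$, the kernel $\mathcal N(0,8n^{-2/d}\,\mathrm{Id})$ satisfies
$$\mathbb E\,\mathrm{TV}(\rho,\hat\rho_K)\le\sqrt{8d\,n^{-4/d}}+2^{-d/4}.$$

Weights reduce this superexponential requirement to an exponential one.

**Proposition 9.** The Gaussian threshold is
$$\alpha_w(1/2)=\frac32\log\varphi-\frac1{2\varphi}\approx0.4128 .$$
Take $K(z)\propto e^{-\varphi|z|^2/2}$ and $w_i\propto e^{-\varphi|y_i|^2/2}$. If $\alpha$ stays in a compact subinterval of $(\alpha_w(1/2),\infty)$, then
$$\mathbb E\,D_{KL}(\rho\|\hat\rho_{K,w})\le Ce^{-d/C}.$$

Below the threshold, Theorem 6 makes every weighted estimator asymptotically singular with respect to $\rho$. Above it, this one estimator has exponentially small total loss.

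## 6 Proofs

### 6.1 Summary of the tools

Let $X\sim\rho$ be independent of $\mathcal D$. Write $S=-F'(1)$ for the entropy, $\delta(x)=-\log\rho(x)-S$, and $\delta=\delta(X)$. Then
$$\mathbb E\delta=0,\qquad\mathbb E\delta^2=F''(1)\le vd .$$

**Lemma 10.** Let a density $q$ and a function $f:\mathbb R^d\to[0,\infty]$ depend on $\mathcal D$. Suppose that $\mathbb E\int fq\le1$, with $0\cdot\infty=0$, and that $\log f(X)$ has integrable negative part. Then, for every $L>0$,
$$\mathbb E\,D_{KL}(\rho\|q)\ge\mathbb E\log f(X),\qquad 1-\mathbb E\,\mathrm{TV}(\rho,q)\le\mathbb P(f(X)<L)+1/L .$$

*Proof.* The inequality $\log t\le t-1$ gives $\rho\log(\rho/q)\ge\rho\log f+\rho-fq$. Integrate and take expectations. For the second claim, use $\int\min(\rho,q)\le\int_{f<L}\rho+\int_{f\ge L}q$ and Markov's inequality. $\square$

The next lemma is the integration argument of [7, Theorem 3.1].

**Lemma 11.** If $\rho\in\mathcal P_v$, $0<r<1$ and $\sigma=1-r^{1/v}$, then
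$$\log\|\rho\|_{1/(1-\sigma)}\le-\sigma S-d\,[\psi(r)+\sigma\log r].$$

*Proof.* Integrating $F''(p)\le vd/p^2$ twice from $1$ gives
$$F(p)\le-(p-1)S+vd\,(p-1-\log p).$$
Put $p=1/(1-\sigma)$ and divide by $p$. The right side becomes $-\sigma S+d[v\sigma+(1-\sigma)\log r]$. Now use $\psi(r)=-v\sigma-\log r$. $\square$

We use the sharp Young inequality [1, 3] in the following form. If $a,b,c>0$ and $a+b+c=1$, then
$$\|g_1*g_2\|_{1/c}\le B^d\,\|g_1\|_{1/(1-a)}\|g_2\|_{1/(1-b)},\tag{4}$$
where
$$2\log B=\sum_{t=a,b,c}\big[t\log t-(1-t)\log(1-t)\big].$$
The constant is symmetric, so the roles of $a,b,c$ may be permuted.

**Lemma 12.** For an acute triangle $OAP$, put
$$a=\cot\theta\cot\omega,\qquad b=\cot\chi\cot\omega,\qquad c=\cot\theta\cot\chi,\qquad m=1-b .$$
Then $a,b,c>0$, $a+b+c=1$, and
$$\log B=a\log r+b\log\sin\theta+m\log\sin\omega .\tag{5}$$

*Proof.* The sum equals one by the cotangent identity for a triangle. The cosine addition formula gives
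$$1-a=\frac{\cos\chi}{\sin\theta\sin\omega},\quad1-b=\frac{\cos\theta}{\sin\chi\sin\omega},\quad1-c=\frac{\cos\omega}{\sin\theta\sin\chi}.\tag{6}$$
Substitute these into $2\log B$. The coefficient of $\log\cos\theta$ is $a+c-(1-b)=0$. That of $\log\sin\theta$ is $-a-c+(1-a)+(1-c)=2b$. By symmetry,
$$\log B=a\log\sin\chi+b\log\sin\theta+c\log\sin\omega .$$
Finally, $\sin\chi=r\sin\omega$ by (1). $\square$

### 6.2 Proof of Theorem 1(a)

#### 6.2.1 Choice of the triangle

The left side of (3) is increasing in $r$. It is less than one at $r=\cos\theta$ and greater than one at $r=1$. Thus $\cos\theta<r<1$, and the triangle $OAP_\theta$ is acute.

The function $I(P_\theta)$ is continuous. It tends to infinity as $\theta\to0$. It tends to zero as $\theta\to\pi/2$, since then $r\to1$. It therefore takes every positive value.

For this triangle, (1), (3), (6) and $\ell\cos\chi=1-r\cos\theta$ give
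$$1-a=\frac{1-r\cos\theta}{\sin^2\theta}=r^{1/v}.\tag{7}$$
Define
$$\Phi^*=I(P_\theta)+\log\ell=\psi(r)-\log\sin\omega>0 .\tag{8}$$
By definition of the rate, $\Phi^*\ge\Phi_v(I(P_\theta))$.

#### 6.2.2 The test function

Set
$$u=\rho^{1-c},\qquad U(z)=\int u(y+z)\rho(y)\,dy,\qquad f(x)=\frac{u(x)}{\max_iU(x-y_i)},\tag{9}$$
with $f=0$ wherever $\rho=0$. Hölder's inequality shows that $U$ is finite.

**Lemma 13.** If $\log n\le dI(P_\theta)$, then
$$\log f(X)=d\Phi^*-\frac am\,\delta-\frac bm\,R\tag{10}$$
for a random variable $R$ with $\mathbb Ee^R\le1$.

*Proof.* Bound the maximum by the sum, and substitute $x=y+z$:
$$\mathbb E\Big[\rho(X)^{-c}\max_iU(X-y_i)^{m/b}\Big]\le n\iint u(x)\rho(y)U(x-y)^{m/b}\,dx\,dy=n\int U^{1/b}.$$
Since $(1-c)m-bc=a$, the expression inside the expectation equals $\rho(X)^{a/b}f(X)^{-m/b}$.

We have $\|u\|_{1/(1-c)}=1$, so (4) gives $\|U\|_{1/b}\le B^d\|\rho\|_{1/(1-a)}$. By (7), Lemma 11 applies with $\sigma=a$. Together with (5), it yields
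$$\begin{aligned}b\log\Big(n\int U^{1/b}\Big)&\le db\,[\psi(r)-\log\sin\theta]+d\,[a\log r+b\log\sin\theta+m\log\sin\omega]\\&\qquad-aS-d\,[\psi(r)+a\log r]\\&=-aS-md\,\Phi^* .\end{aligned}$$
As $\rho(X)=e^{-S-\delta}$, we conclude that
$$\mathbb E\exp\frac{md\,\Phi^*-m\log f(X)-a\delta}b\le1 .$$
Take $R$ to be the exponent. $\square$

Now choose $\theta$ with $I(P_\theta)=\alpha$, and fix $z$. If $U(z)>0$, then
$$f(y_i+z)\le\frac{u(y_i+z)}{U(z)},$$
and the right side has mean one. If $U(z)=0$, then $u(y_i+z)=0$ almost surely, and so $f(y_i+z)=0$. Hence every fixed kernel satisfies
$$\mathbb E\int f\hat\rho_K=\int K(z)\,\frac1n\sum_i\mathbb Ef(y_i+z)\,dz\le1 .$$
Jensen's inequality gives $\mathbb ER\le0$. Lemmas 10 and 13 therefore give
$$\mathbb E\,D_{KL}(\rho\|\hat\rho_K)\ge d\Phi^*\ge d\,\Phi_v(\alpha).\qquad\square$$

### 6.3 The matching constructions

**Lemma 14.** Let $\rho=\rho_v$, and let $I(P)$ lie in a fixed compact subinterval of $(0,\infty)$. Put $k=\lfloor e^{dI(P)}\rfloor$ and $K=\mathcal N(0,\ell^2\,\mathrm{Id}/d)$.

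1. Equal weights on $y_1,\dots,y_k$ give expected KL loss at most $d\,[I(P)+\log\ell]+C\log d$.
2. Suitable weights on these points give expected KL loss at most $-d\log\sin\omega+C\log d$.

*Proof.* The variable $vd|X|^{1/v}$ has the Gamma law with shape $vd$. Writing $V_d$ for the volume of the unit ball, Stirling's formula gives
$$\mathbb E|X|^j=\frac{\Gamma(vd+vj)}{\Gamma(vd)(vd)^{vj}}=1+O(1/d),\qquad j=1,2,4,$$
$$S=vd+\log\frac{V_d\,\Gamma(vd+1)}{(vd)^{vd}}=\frac d2\log\frac{2\pi e}d+O(\log d).\tag{11}$$

Given $X$, let $\Pi(y)$ be the pair formed by the component of $y$ along $X$ and the length of its orthogonal component. The $\Pi(y_i)$ are independent, with density $Z_d^{-1}\eta^{-2}e^{-dI}$ on the upper half-plane. Since $I\ge0$, we have $Z_d\le Z_2<\infty$ for $d\ge2$.

The possible points $P$ form a compact set on which $\nabla I\ne0$. Moving along $-\nabla I$ gives a point $P'$ with
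$$|P'-P|\le\frac{C\log d}d,\qquad I(P')\le I(P)-\frac{3\log d}d .$$
Each $\Pi(y_i)$ falls within $1/d$ of $P'$ with probability at least $C^{-1}d^{-2}e^{-dI(P')}$. So at least one of the first $k$ does, except on an event of probability at most $e^{-d/C}$.

Put $\varepsilon_d=|P'-P|+1/d$. Let $\mathcal T$ be any set of indices, determined by $\mathcal D$, that contains
$$\mathcal T_0=\{1\}\cup\{i\le k:\ \big||y_i|-r\big|\le\varepsilon_d\}.$$
The point just found has its index in $\mathcal T_0$, and its distance to $X$ is at most $|(|X|,0)-P|+\varepsilon_d$. Moreover,
$$\mathbb E\,|(|X|,0)-P|^2=\mathbb E|X|^2-2\xi\,\mathbb E|X|+r^2=\ell^2+O(1/d).$$
On the exceptional event, use the index $1$ and Cauchy–Schwarz. This gives
$$\mathbb E\min_{i\in\mathcal T}|X-y_i|^2\le\ell^2+\frac{C\log d}d .$$
Put equal weights on $\mathcal T$, and bound the estimator below by its largest term. By (11), the expected loss is at most
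$$\mathbb E\log|\mathcal T|+d\log\ell+C\log d .\tag{12}$$
The choice $\mathcal T=\{1,\dots,k\}$ proves the first claim.

For the second, take $\mathcal T=\mathcal T_0$. The density of $|y_i|$ is proportional to $t^{-1}e^{-d\psi(t)}$. Its normalizing integral is at least $1/(Cd)$, as one sees by integrating over $|t-1|\le1/d$. Hence
$$\mathbb E|\mathcal T_0|\le1+d^Ck\,e^{-d\psi(r)}\le1+d^C(\sin\theta)^{-d}.$$
Apply Jensen's inequality in (12), and use (1). $\square$

**Proof of Theorem 1(b).** A point of $\{I\le\alpha\}$ closest to $A$ satisfies $I=\alpha$. Apply the first claim of Lemma 14 there, with $k=n$. $\square$

**Proof of Theorem 6(b).** If $\alpha\ge\alpha_w(v)$, use a point with $\omega=\pi/2$ and $I=\alpha_w(v)$. Otherwise use a minimizer in the definition of $\Psi_v(\alpha)$. It satisfies $I=\alpha$, because $\omega\ne\pi/2$ there and $\omega$ has no local extremum in the half-plane. In both cases, apply the second claim of Lemma 14. $\square$

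### 6.4 Proof of Proposition 2

Fix $\theta$. Take $\rho=\rho_v$ and $n=\lfloor e^{dI(P_\theta)}\rfloor$. The argument of Section 6.2 bounds the expected loss of every fixed kernel below by $d\Phi^*$. Lemma 14 provides a kernel with loss at most $d\,\Phi_v(I(P_\theta))+C\log d$. Letting $d\to\infty$ proves $\Phi^*=\Phi_v(I(P_\theta))$. Positivity follows from (8).

As $\alpha\to0$, the set $\{I\le\alpha\}$ shrinks to $(0,1)$, so $\ell\to\sqrt2$.

As $\theta\to0$, equation (3) and $\cos\theta<r<1$ give $r=1-\theta^2/2+O(\theta^4)$. Consequently,
$$\psi(r)\sim\frac{\theta^4}{8v},\qquad\cot\omega=a\tan\theta=O(\theta^3),\qquad e^{-I(P_\theta)}\sim\theta .$$
Also $c=\xi(1-\xi)/\eta^2=r^{1/v-1}\cos\theta\to1$. Thus
$$\Phi^*e^{4I(P_\theta)}\to\frac1{8v},\qquad m\to1,\tag{13}$$
which gives the behaviour as $\alpha\to\infty$.

Finally, fix $0<\varepsilon<\alpha$ and take the point with $\sin\theta=e^{\varepsilon-\alpha}$ and $r=\cos\theta$. There $\ell=\sin\theta$. Since $\psi(r)\to0$ as $v\to\infty$, this point is eventually feasible, and then $\Phi_v(\alpha)\le\varepsilon$. $\square$

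### 6.5 Proofs of the theorems on data-dependent kernels

#### 6.5.1 An empirical test function

We replace the integral in (9) by an average over the data. This gives one test function for all kernels, without a uniform law of large numbers.

Assume $\log n\le dI(P_\theta)$. For $t\in\mathbb R$, define
$$u_t(x)=e^{-(1-c)(\delta(x)+t)_+},\qquad\hat U(z)=\frac1n\sum_ju_t(y_j+z),\qquad\hat f(x)=\frac{u_t(x)}{\max_i\hat U(x-y_i)},$$
with $u_t=\hat f=0$ wherever $\rho=0$. Note that $u_t=\min(1,\kappa u)$, where $\kappa=e^{(1-c)(S-t)}$.

If $\hat U(z)>0$, then $\hat f(y_i+z)\le u_t(y_i+z)/\hat U(z)$. If $\hat U(z)=0$, all the $\hat f(y_i+z)$ vanish. In both cases their average is at most one. Therefore
$$\int\hat f\,\hat\rho_K\le1\qquad\text{for every sample and every kernel}.\tag{14}$$

It remains to bound $\hat f(X)$ below. We have
$$n\hat U(X-y_i)=u_t(X)+N_i,\qquad N_i=\sum_{j\ne i}u_t(y_j+X-y_i).$$
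Given $X$ and $y_i$, the terms of $N_i$ are independent and lie in $[0,1]$. Each has mean at most $\kappa U(X-y_i)$. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E\exp\big(N_i-2n\kappa U(X-y_i)\big)\le1 .$$
Thus $M=\max_i\big(N_i-2n\kappa U(X-y_i)\big)_+$ satisfies $\mathbb Ee^M\le n+1$, and
$$\max_i\hat U(X-y_i)\le\frac{1+M}n+\frac{2\kappa u(X)}{f(X)} .$$
Dividing by $u_t(X)$ gives
$$\frac1{\hat f(X)}\le\frac{1+M}n\,e^{(\delta+t)_+}+\frac2{f(X)}\,e^{(\delta+t)_-},\tag{15}$$
where $x_\pm=\max(\pm x,0)$. The two terms correspond to the two branches of $\min\{\alpha,\Phi_v\}$.

#### 6.5.2 Proof of Theorem 3

Take $I(P_\theta)=\alpha$ and $t=0$. Equations (10) and (15), together with $a\le m$, imply
$$\log\hat f(X)\ge d\min\{\alpha,\Phi_v(\alpha)\}-2|\delta|-\frac{R_+}m-\log(3+M).$$
Here $\mathbb E|\delta|\le\sqrt{vd}$ and $\mathbb ER_+\le\mathbb Ee^R\le1$. Jensen's inequality gives
$$\mathbb E\log(3+M)\le\log(3+\log(n+1)).$$
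When $\alpha$ stays in a compact subinterval of $(0,\infty)$, the angle $\theta$ stays in a compact subinterval of $(0,\pi/2)$, so $m\ge1/C$. Lemma 10 and (14) prove the lower bound.

For the upper bound, use $K=\rho(\cdot+y_1)$ if $\alpha\le\Phi_v(\alpha)$, and Theorem 1(b) otherwise. $\square$

#### 6.5.3 Proof of Theorem 4

Choose $I(P_\theta)=\max(\alpha,1)$ and put $D=d\Phi^*$. These angles stay away from $\pi/2$. Continuity and (13) give
$$m\ge1/C_v,\qquad D\ge d\,n^{-4/d}/C_v .\tag{16}$$
By (7) and (8),
$$\Phi^*\ge\psi(r)=v[-a-\log(1-a)]\ge va^2/2 .$$
Chebyshev's and Markov's inequalities now yield
$$\mathbb P\Big(\frac am|\delta|>\frac D4\Big)\le\frac{32}{m^2D},\qquad\mathbb P\Big(\frac bmR>\frac D4\Big)\le e^{-mD/4},\qquad\mathbb P\big(M>2\log(n+1)\big)\le\frac1{n+1}.$$
Outside these three events, (10) gives $f(X)\ge e^{D/2}$. We choose $t$ in two ways.

*Case $\alpha<1$.* Take $t=-D/8$. Since $D\ge d/C_v$, the event $|\delta|>D/8$ has probability at most $C_v/d$. Outside it, $-D/4\le\delta+t\le0$, and (15) gives
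$$\frac1{\hat f(X)}\le\frac{1+2\log(n+1)}n+2e^{-D/4}.$$

*Case $\alpha\ge1$.* Take $t=d/4$. The event $|\delta|>d/4$ has probability at most $16v/d$. Outside it, $0\le\delta+t\le d/2\le\frac12\log n$. Since $n\ge e^d$, (15) gives
$$\frac1{\hat f(X)}\le\frac{1+2\log(n+1)}{\sqrt n}+2e^{-D/2}\le\frac{C_v}d+2e^{-D/2}.$$

In both cases, the exceptional probability and the bound on $1/\hat f(X)$ are at most
$$C_v\Big(\frac1D+\frac1d+\frac{\log n}n\Big).$$
Take $1/L$ equal to this quantity in Lemma 10. Equations (14) and (16) complete the proof. $\square$

#### 6.5.4 Proof of Corollary 5

Domination gives $D_{KL}(\rho\|q)\ge D_{KL}(\rho\|\hat\rho_K)-\log\Lambda$.

For variable bandwidths, round each $h_i$ up to the grid $h_-(1+1/d)^j$. The original term is at most $e$ times the rounded term. At most $2+2d\log(h_+/h_-)$ grid values are needed. Take $K$ to be the average of the corresponding kernels.

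For a signed kernel, the positive part of the estimator has mass at least one. Its normalization is therefore at most $\frac1n\sum_i|K_0|(x-y_i)$. Take $K=|K_0|/\|K_0\|_1$. $\square$

### 6.6 Proof of Theorem 6(a)

Only $\alpha<\alpha_w(v)$ needs proof. We use a different triangle. For $r<1$, set
$$\sigma=1-r^{1/v},\qquad\xi=\frac\sigma{1+\sigma},\qquad\eta=\sqrt{r^2-\xi^2}.$$
For $r$ near one, $0<\xi<r^2$, so the triangle is acute. Also $I\to0$ as $r\to1$. Decrease $r$ until $\xi=r^2$ first holds; this must happen because $\xi\to1/2$ as $r\to0$. At that point $\omega=\pi/2$, so $I\ge\alpha_w(v)$. Hence an acute triangle on this curve has $I=\alpha$. It satisfies
$$\frac ab=\frac\xi{1-\xi}=\sigma,\qquad\Psi^*:=-\log\sin\omega\ge\Psi_v(\alpha).$$

Put $u=\rho^{1-c}$ and
$$W(y)=\int u(y+z)K(z)^m\,dz,\qquad f(x)=\frac{u(x)}{\max_iW(y_i)K(x-y_i)^b},$$
with $f=0$ wherever $\rho=0$. Since $\|K^m\|_{1/(1-b)}=1$, inequality (4) gives $\|W\|_{1/a}\le B^d$. In particular, the $W(y_i)$ are almost surely finite.

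If $W(y_i)>0$, then
$$\int f(x)K(x-y_i)\,dx\le\frac1{W(y_i)}\int u(x)K(x-y_i)^m\,dx=1 .$$
If $W(y_i)=0$, the integral on the left vanishes. Thus $\int f\hat\rho_{K,w}\le1$ for all weights simultaneously.

Bounding the maximum by the sum and applying Hölder's inequality gives
$$\mathbb E\big[\rho(X)^{a/b}f(X)^{-m/b}\big]\le n\int\rho\,W^{1/b}\le nB^{d/b}\|\rho\|_{1/(1-\sigma)} .$$
By Lemma 11, (5) and $b\sigma=a$, the logarithm of the right side, multiplied by $b$, is at most
$$db\,[\psi(r)-\log\sin\theta]+d\log B-aS-db\,\psi(r)-da\log r=-aS-md\,\Psi^* .$$
Exactly as in Lemma 13, it follows that
$$\log f(X)=d\Psi^*-\frac am\,\delta-\frac bm\,R,\qquad\mathbb Ee^R\le1 .$$
Lemma 10 gives the KL bound. With $L=e^{d\Psi^*/2}$, it also gives
$$1-\mathbb E\,\mathrm{TV}\le\frac{16v}{d(\Psi^*)^2}+e^{-md\Psi^*/4}+e^{-d\Psi^*/2}.$$
On compact subintervals of $(0,\alpha_w(v))$, the chosen triangles stay away from both ends of the curve. Hence $m$ and $\Psi^*$ are bounded below, and the right side is at most $C/d$. $\square$

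## 7 Analysis of Gaussian data

### 7.1 Optimal kernel: proof of Proposition 7

For $v=1/2$, equation (3) becomes $\xi+\eta^2=1$. Put $s=\eta^2$. Then $r^2=1-s(1-s)$ and $\ell^2=s(1+s)$, and Proposition 2 gives the stated formulas. The parameter is unique because
$$\frac{d\alpha}{ds}=-\frac{(1-s)(1+2s)}{2s}<0 .$$
The stated kernel is the image of the kernel of Lemma 14 under the linear map carrying the covariance of $\rho_{1/2}$ to $\Sigma$. Finally, $\alpha<\Phi_{1/2}(\alpha)$ means $\ell>1$, or equivalently $s>1/\varphi$. $\square$

Here the Young exponent is $m=1-s^2$. This coincides with the replica symmetry breaking parameter at the optimal bandwidth in [2].

### 7.2 Equal weights: proof of Proposition 8

Let $K=\mathcal N(0,h^2\,\mathrm{Id})$. Then
$$D_{KL}(\rho\|\rho*K)=\frac d2\Big[\log(1+h^2)-\frac{h^2}{1+h^2}\Big]\le\frac{dh^4}4 .$$
Pinsker's inequality gives $\mathrm{TV}(\rho,\rho*K)\le\sqrt{dh^4/8}$. The pointwise variance bound and a Gaussian integral give
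$$\mathbb E\|\hat\rho_K-\rho*K\|_1\le n^{-1/2}\int\sqrt{K^2*\rho}=n^{-1/2}(1+2/h^2)^{d/4}.$$
For $h^2=8n^{-2/d}$ and $n\ge2^d$, we have $1+2/h^2\le n^{2/d}/2$. Add the two errors. $\square$

### 7.3 The weighted threshold: proof of Proposition 9

The expression in (2) is convex in $r^2$ and stationary when $r^2=(1-r^2)^2$. Thus $r^2=\varphi^{-2}$, which gives the value of $\alpha_w=\alpha_w(1/2)$.

Let $\nu=\mathcal N(0,\varphi^{-2}\,\mathrm{Id})$. Then $\nu*K=\rho$, and the stated weights are proportional to $\nu(y_i)/\rho(y_i)$. The estimator is the normalization of
$$\tilde\rho(x)=\frac{\rho(x)}n\sum_i\lambda(x,y_i),\qquad\lambda(x,y)=\frac{\nu(y)K(x-y)}{\rho(x)\rho(y)} .$$
For every $x$, we have $\mathbb E\lambda(x,y_1)=1$.

We use the truncation argument familiar from soft covering [10] and importance sampling [4]. Let $Q$ have density $\nu(y)K(x-y)$. Split $\lambda$ into the parts where $\lambda\le L$ and $\lambda>L$, and centre each conditionally on $x$. The empirical average of the first has second moment at most $L/n$. That of the second has $L^1$ norm at most $2Q(\lambda>L)$. Therefore
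$$\mathbb E\|\tilde\rho-\rho\|_1\le\sqrt{L/n}+2Q(\lambda>L).$$

Under $Q$, $\log\lambda$ is a sum of $d$ independent, identically distributed quadratic polynomials in Gaussian variables. Each has mean
$$\tfrac12(r^2-1)-\log r-\tfrac12\log(1-r^2)=\alpha_w$$
and a moment generating function that is finite near zero. Take $L=e^{d(\alpha+\alpha_w)/2}$. Chernoff's bound makes the $L^1$ error at most $Ce^{-d/C}$. Normalizing $\tilde\rho$ at most doubles it. Thus $q=\hat\rho_{K,w}$ satisfies $\mathbb E\,\mathrm{TV}(\rho,q)\le Ce^{-d/C}$.

To pass to KL, use $\log t\le(1-1/t)(1+\log t)$ for $t\ge1$. With $H=(\log(\rho(X)/q(X)))_+$, Cauchy–Schwarz gives
$$\mathbb E\,D_{KL}(\rho\|q)\le\mathbb E\Big[\Big(1-\frac{q(X)}{\rho(X)}\Big)_+(1+H)\Big]\le\sqrt{\mathbb E\,\mathrm{TV}(\rho,q)}\,\sqrt{\mathbb E(1+H)^2}.$$
Since $\rho\le K(0)$ and $q(X)\ge\min_iK(X-y_i)$, we have $H\le\frac\varphi2\max_i|X-y_i|^2$. Chi-square tails and a union bound give $\mathbb EH^2\le C(d+\log n)^2$. This polynomial factor is absorbed by the exponential bound. $\square$
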